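# On the sufficiency of supervised reduction from dissimilarities

Claude

*Autonomous unpublished manuscript*

*Abstract:* Supervised reduction can be computed in the dual space from squared Mahalanobis distances, and the same formulas accept other dissimilarities. We determine when the output remains a sufficient reduction. Let $h$ be a translation-invariant dissimilarity of negative type, and let $g$ be the error density in an inverse regression model. Under a smoothness condition on $h*g$, the dual coordinates are sufficient for all configurations of class means if and only if $g\propto\exp(-c\,h*g)$. Such a density exists exactly when $\exp(-th)$ is integrable for some $t$. The Manhattan distance corresponds to logistic errors, and multivariate $t$ errors admit a dissimilarity exactly when the degrees of freedom exceed the number of predictors. For solutions that minimize a free energy, the discarded eigenvalues control the information lost about any response. We show that robustness to a misspecified basis characterizes the Mahalanobis distance. For convex $h$, we also find all positive error densities under which Gower's additional coordinate restores sufficiency.

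*Key words and phrases:* Characterization of distributions, inverse regression, multidimensional scaling, negative type, sufficient dimension reduction.

## 1. Introduction

A low-dimensional display of the predictors is most useful when it retains what they say about the response. For a response $Y$ and predictors $X\in\mathbb R^p$, $p\ge2$, a reduction $R(X)$ is called sufficient if
$$Y\perp\!\!\!\perp X\mid R(X). \tag{1.1}$$
Most methods reach such a reduction through an estimated subspace. Building on Zhang et al. (2008), Xu and Wang (preprint) worked in the sample space instead. They applied a supervised form of classical multidimensional scaling to squared Mahalanobis distances, and placed new observations by the formula of Gower (1968). Their method reproduces principal fitted components, which estimate a sufficient reduction under normal errors (Cook, 2007; Cook and Forzani, 2008). They suggested running it on general dissimilarities, as ecologists do in the analysis of variance (McArdle and Anderson, 2001).

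This raises a question about the error distribution. If the distance is changed, under which errors does (1.1) survive?

The closest earlier work is on distance-based discrimination. Cuadras, Fortiana and Oliva (1997) classified observations by a proximity function, which is an average dissimilarity. Cuadras, Atkinson and Fortiana (1997) exponentiated this function to construct a density, and compared it with the true one. The easy direction of our first theorem is essentially their idea. We are not aware of a converse that starts from sufficiency alone. Classical characterizations by sufficiency concern independent samples from a location family, usually with a fixed statistic such as the mean (Kagan, Linnik and Rao, 1973). Here the error components may be dependent, and the statistic itself depends on their distribution. For the Mahalanobis distance, Bura and Forzani (2015) showed that elliptical errors call for one extra, quadratic coordinate.

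In this article, we show that sufficiency forces the error density to solve a fixed-point equation determined by the dissimilarity. The density is not assumed to be continuous, symmetric, or positive. We then determine which dissimilarities admit a solution, bound the cost of discarding coordinates, and obtain both an extension and a converse of the elliptical result.

Section 2 describes the method and its population target. The characterization and the existence theorem are in Section 3. General responses and misspecified bases are treated in Section 4, and Gower's additional coordinate in Section 5. Section 6 contains a discussion. All proofs are in the Supplementary Materials that follow it.

## 2. Reduction from dissimilarities

Consider the inverse regression model
$$X=\mu_Y+\epsilon,\qquad \mu_y=\mu+\Gamma v_y, \tag{2.1}$$
where $\Gamma\in\mathbb R^{p\times d}$ has rank $d$, and $\epsilon$ is independent of $Y$ with density $g$.

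By a *dissimilarity* we mean a continuous function $h$ of negative type. That is,
$$h(x-x')=\|\phi(x)-\phi(x')\|^2$$
for some map $\phi$ into a Hilbert space $\mathcal H$, with $\phi(0)=0$. By Schoenberg (1938), this is the condition under which classical scaling never produces negative eigenvalues. The function $h$ takes the place of the *squared* distance. Examples are $x^\top Ax$ with $A$ positive definite, the Euclidean powers $|x|^\alpha$ with $0<\alpha\le2$, the Manhattan distance $\sum_j|x_j|$, and $1-e^{-|x|^2}$.

We assume throughout that $\mathrm Eh(\epsilon)$ and $\mathrm Eh(\mu_Y)$ are finite. A prime on a random variable denotes an independent copy.

### 2.1 The method

Let $f_y\in\mathbb R^r$ be a vector of basis functions, standardized so that $\mathrm Ef_Y=0$ and $\mathrm{Var}(f_Y)=I_r$. Given a random sample, let $\mathbf F$ be the column-centered matrix with rows $f_{y_i}^\top$, and let $\mathbf D=(h(x_i-x_j))$. Denote by $(\hat\rho_j,\hat\theta_j)$ the ordered eigenpairs of
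$$-\tfrac12(\mathbf F^\top\mathbf F)^{-1/2}\mathbf F^\top\mathbf D\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}. \tag{2.2}$$
To retain $q$ coordinates, set
$$\hat\beta=(\hat\rho_1^{1/2}\hat\theta_1,\ldots,\hat\rho_q^{1/2}\hat\theta_q)^\top(\mathbf F^\top\mathbf F)^{-1/2},$$
and let $\hat{\mathbf V}=\mathbf F\hat\beta^\top$ have rows $\hat v_i^\top$. A new point $x$ is placed at
$$\hat R(x)=\tfrac12(\hat{\mathbf V}^\top\hat{\mathbf V})^{-1}\hat{\mathbf V}^\top\hat s,\qquad \hat s_i=|\hat v_i|^2-h(x-x_i). \tag{2.3}$$
Xu and Wang's method is the case $h(x)=x^\top Ax$, with $A$ the inverse residual covariance matrix.

### 2.2 The population target

Write $m_y=\mathrm E\phi(\mu_y+\epsilon)$ and $\bar m=\mathrm Em_Y$. Define $B:\mathbb R^r\to\mathcal H$ by $B\theta=\mathrm E\{(\theta^\top f_Y)m_Y\}$. Let $(\rho_j,\theta_j)$ be the ordered eigenpairs of $B^*B$, with $\rho_{r+1}=0$. For $\rho_j>0$, the vectors $e_j=\rho_j^{-1/2}B\theta_j$ are orthonormal. Put
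$$R_q(x)=(\langle\phi(x)-\bar m,e_j\rangle)_{j\le q}.$$

**Proposition 1.** *Assume that $\mathrm E|f_Y|^6<\infty$, $\mathrm Eh(X)^3<\infty$, and $\rho_q>\rho_{q+1}$. There are a constant vector $\kappa$ and orthogonal matrices $O_n$ such that, for each $x$,*
$$\hat R(x)=O_n\{R_q(x)+\kappa\}+O_P(n^{-1/2}).$$

We write $R$ for $R_q$ with $q=\operatorname{rank}(B)$. The main object of our analysis is the average dissimilarity to the errors,
$$\psi(x)=(h*g)(x)=\mathrm Eh(x-\epsilon).$$
With $\sigma^2=\mathrm Eh(\epsilon-\epsilon')/2$, expanding the square gives the proximity identity
$$\psi(x-\mu_y)=\|\phi(x)-m_y\|^2+\sigma^2. \tag{2.4}$$
When $Y$ has finite range, it follows that $\mathrm E\{f_Y\psi(x-\mu_Y)\}$ equals $-2B^*\phi(x)$ plus a constant. This vector is therefore equivalent to $R(x)$, in that each is an affine function of the other.

A *$K$-class model* is model (2.1) with $K$ response values, of probabilities $\pi_k>0$, and the standardized indicator basis. In such a model, $R(x)$ is equivalent to
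$$\{\psi(x-\mu_k)-\psi(x-\mu_1)\}_{k=2}^K. \tag{2.5}$$

### 2.3 A toy example

Take $p=2$, class means $(0,0)$ and $(1,1)$, and independent standard logistic errors. For the squared Euclidean distance, $R$ is equivalent to $x_1+x_2$. The log-likelihood ratio is
$$2\sum_{j=1}^2\big[\log\cosh(x_j/2)-\log\cosh\{(x_j-1)/2\}\big],$$
which is not a function of $x_1+x_2$. For the Manhattan distance, however, $\psi(x)=2\sum_j\log\{2\cosh(x_j/2)\}$. Then (2.5) is minus the log-likelihood ratio, and a single dual coordinate is sufficient.

## 3. Sufficiency with a categorical response

### 3.1 The characterization

We use one regularity condition.

(C) The function $\psi$ has a Lipschitz gradient.

Condition (C) holds in each of the following cases: $h$ is twice continuously differentiable; $h=|x|^\alpha$ and $g$ is bounded; $h$ is the Manhattan distance and $g$ has bounded marginals; or $g$ has continuous, integrable second derivatives.

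We say that $g$ is *matched* to $h$ if, for some $c>0$,
$$g(x)\propto\exp\{-c\,(h*g)(x)\}\quad\text{almost everywhere}. \tag{3.1}$$

**Theorem 1.** *Assume (C), and fix $K$ with $2\le K\le p$. The following are equivalent.*

*(a) $R$ is sufficient in every $K$-class model with affinely independent means.*

*(b) $g$ is matched to $h$.*

*(c) For some $c>0$, and for any number of classes and any means, $R$ is minimal sufficient and*
$$P(Y=k\mid X=x)\propto\pi_k\exp\{-c|R(x)-\bar R_k|^2\},\qquad \bar R_k=\mathrm E\{R(X)\mid Y=k\}.$$

Statement (a) asks only that the class probabilities be some measurable function of the coordinates, and that function may change with the means. The theorem shows that it must then be the rule of linear discriminant analysis, applied in the ordination plot.

The range of $K$ cannot be enlarged. If $K=p+1$ and $h=|x|^2$, then $R$ is invertible, and is sufficient whatever the errors.

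### 3.2 Existence of a matched density

Equation (3.1) describes the stationary states of an aggregation-diffusion equation, whose free energy is
$$\mathcal F_c(g)=\int g\log g+\frac c2\iint h(x-x')g(x)g(x')\,dx\,dx'.$$
We consider this functional on the densities with $\int hg<\infty$. Carrillo, Delgadino and Patacchini (2019) found the sharp logarithmic threshold for the existence of a minimizer when $x^\top\nabla h(x)$ has a limit at infinity. They also ruled out minimizers for bounded potentials. For functions of negative type, the criterion takes the following form, with no differentiability or asymptotic assumption.

**Theorem 2.** *A density matched to $h$ exists if and only if $\int e^{-th}<\infty$ for some $t>0$. In that case, $\mathcal F_c$ has a minimizer for every $c>2t$, and each minimizer solves (3.1). Every matched density satisfies (C).*

The equation can be solved explicitly in several cases.

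**Corollary 1.**

*(i) The densities matched to $x^\top Ax$ are the normal densities with covariance matrix proportional to $A^{-1}$.*

*(ii) Those matched to the Manhattan distance have independent logistic components with a common scale.*

*(iii) No density is matched to a bounded dissimilarity.*

*(iv) A multivariate $t$ density with $\nu$ degrees of freedom is matched to some dissimilarity if and only if $\nu>p$.*

Part (ii) parallels the classical optimality of Wilcoxon scores for logistic errors. Part (iii) covers the dissimilarity induced by any continuous stationary positive definite kernel, including the Gaussian kernel. Xu and Wang simulated $t$ errors with $\nu=5$ and $p\in\{10,20\}$. By part (iv), no choice of dissimilarity gives property (a) for those errors.

## 4. Reduction with a general response

### 4.1 The cost of discarding coordinates

With a continuous response, the points $m_y$ may span an infinite-dimensional space, and a finite basis captures only part of it. Let
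$$\tau=\mathrm E\|m_Y-\bar m\|^2=\tfrac12\mathrm Eh(X-X')-\sigma^2.$$
This is the population variation attributable to $Y$ in a distance-based analysis of variance. We measure departure from (1.1) by the conditional mutual information $I$.

**Theorem 3.** *Let $c>2t$ be as in Theorem 2, and let $g$ minimize $\mathcal F_c$. For any response, any basis, and $0\le q\le\operatorname{rank}(B)$,*
$$I\{Y;X\mid R_q(X)\}\le c\,(\tau-\rho_1-\cdots-\rho_q). \tag{4.1}$$

Thus the variation omitted from the plot bounds the information lost, with a constant that does not depend on the means or on the distribution of $Y$. The bound applies in cases (i) and (ii) of Corollary 1, because there the solution for each $c$ is unique up to translation, and hence is a minimizer. If the basis is extended to a complete system and all coordinates are kept, the right side tends to zero by Parseval's identity.

The constant cannot be lowered in general. For $h=|x|^2$, standard normal errors, $|\Gamma|=1$, scalar $v_Y\sim N(0,\tau)$, and $q=0$, the two sides are $\log(1+\tau)/2$ and $\tau/2$. Moreover, under (C), no bound of this form holds for an unmatched density. Its right side would vanish for $R$ in every $K$-class model, contradicting Theorem 1.

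### 4.2 Misspecified basis functions

Under normal errors, the Mahalanobis reduction remains sufficient whenever $\mathrm{Cov}(f_Y,v_Y)$ has full column rank (Cook and Forzani, 2008; see also Xu and Wang, Theorem 3). No other dissimilarity shares this property.

**Theorem 4.** *Assume (C). The following are equivalent.*

*(a) $R$ is sufficient in every model (2.1) with $d=1$, at most three response values, and one basis function correlated with $v_Y$.*

*(b) $h(x)=x^\top Ax$ with $A$ positive definite, and $\epsilon$ is normal with covariance matrix proportional to $A^{-1}$.*

## 5. Gower's additional coordinate

Gower (1968) placed the new point in a space with one more dimension than the configuration. Formula (2.3) omits this last coordinate, whose square is $-n^{-1}\sum_i\hat s_i-|\hat R(x)|^2$. At the population level, keeping this quantity amounts to using
$$R^+(x)=\big(R(x),\ \mathrm Eh(x-X)\big).$$
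In a $K$-class model, $R^+(x)$ is equivalent to $\{\psi(x-\mu_k)\}_{k=1}^K$. The effect is to replace the exponential in (3.1) by an arbitrary function.

**Theorem 5.** *If*
$$g=G(h*g)\quad\text{almost everywhere, for some Borel function }G, \tag{5.1}$$
*then $R^+$ is sufficient in every $K$-class model, for every $K$.*

*Conversely, assume that (C) holds, $h$ is convex, and $g>0$. If, for some $K$ with $2\le K\le p-1$, $R^+$ is sufficient in every $K$-class model with affinely independent means, then (5.1) holds.*

For $h=x^\top Ax$, equation (5.1) says that the errors are elliptical with shape matrix $A^{-1}$. The first assertion then recovers the reduction of Bura and Forzani (2015), and the second is its converse.

Equation (5.1) also holds when $g$ is positive and spherical and $h$ is nonzero, convex, and spherical, since $\psi$ is then strictly increasing in $|x|$. Hence the unsquared Euclidean distance, with one extra coordinate, is sufficient for spherical $t_5$ errors in every dimension.

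## 6. Discussion

Choosing a dissimilarity for supervised scaling amounts to choosing a model for the errors. Equations (3.1) and (5.1) identify the analogues of the normal and elliptical families for that dissimilarity.

Our negative results concern sufficiency across configurations of means. They do not exclude sufficiency at a particular configuration. Nor do they apply to methods that invert a covariance operator in feature space (Lee, Li and Chiaromonte, 2013; Virta, Lee and Li, 2022), which have a different target.

We have not treated dissimilarities that lack translation invariance, such as Bray–Curtis. We also leave open whether (4.1) extends to matched densities that are not minimizers, and whether convexity and positivity can be removed from Theorem 5.

## Supplementary Materials

Identities between measurable functions are understood almost everywhere. They are preserved by $C^1$ changes of coordinates. We use two standard facts.

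First, every dissimilarity has a unique Lévy–Khintchine representation
$$h(x)=x^\top Ax+\int(1-\cos\xi^\top x)\,\Lambda(d\xi), \tag{S.1}$$
where $A$ is positive semidefinite and $\Lambda$ is a symmetric measure on $\mathbb R^p\setminus\{0\}$ that integrates $\min(1,|\xi|^2)$. Every such expression is a dissimilarity (Berg and Forst, 1975).

Second, if $T$ is sufficient in a $K$-class model, then the posterior odds are functions of $T$. Hence
$$g(z-\mu_k)/g(z-\mu_l)\ \text{ is a Borel function of }T(z)\text{ on }\{z:g(z-\mu_l)>0\}. \tag{S.2}$$

### S1. Proof of Proposition 1

Since $\mathbf F$ is centered, $-\mathbf F^\top\mathbf D\mathbf F/2=n^2\hat B^*\hat B$, where $\hat B$ is the sample covariance between $\phi(X)$ and $f_Y$. Both $\hat B-B$ and $\mathbf F^\top\mathbf F/n-I_r$ are $O_P(n^{-1/2})$. So $n^{-1}$ times (2.2) equals $B^*B+O_P(n^{-1/2})$.

The eigenvalue gap gives $O_n^\top\hat\beta=\beta+O_P(n^{-1/2})$ for suitable orthogonal $O_n$, where $\beta$ has rows $\rho_j^{1/2}\theta_j^\top$. The averages in (2.3) involve $f_Yh(x-X)$ and products of at most three components of $f_Y$, all of which have finite variance. Therefore
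$$O_n^\top\hat R(x)=\tfrac12(\beta\beta^\top)^{-1}\beta\,\mathrm E\big[f_Y\{|\beta f_Y|^2-h(x-X)\}\big]+O_P(n^{-1/2}).$$
The part of the leading term that depends on $x$ is $(\beta\beta^\top)^{-1}\beta B^*\phi(x)=(\langle\phi(x),e_j\rangle)_{j\le q}$. ∎

### S2. Two lemmas

**Lemma 1.** *(i) Let $u$ be a real measurable function on an open convex set $U$. If $u(\cdot+a)-u$ is constant on $U\cap(U-a)$ for every small $a$, then $u$ is affine.*

*(ii) If a measurable function on a box is a function of the coordinates in $J$, and also a function of those in $J'$, then it is a function of those in $J\cap J'$.*

*Proof.* In (i), the constant is additive in small $a$. It tends to zero with $a$, because translation is locally continuous in measure. It therefore equals $b^\top a$ for some $b$. The function $\arctan\{u(x)-b^\top x\}$ then has zero distributional gradient, and is constant.

For (ii), apply $\arctan$, and average successively over the coordinates outside $J$ and outside $J'$. Neither operation changes the function. ∎

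**Lemma 2.** *Under (C), $\nabla\psi(\epsilon)$ is integrable with mean zero. Suppose also that, for some $2\le K\le p$, $R^+$ is sufficient in every $K$-class model with affinely independent means. Then, for every $w\ne0$, we have $h(w)>0$, and $w^\top\nabla\psi$ is not almost everywhere constant on $S=\{g>0\}$.*

*Proof.* Put $m(a)=\mathrm E\phi(a+\epsilon)$ and $\delta(a)=\mathrm E\psi(\epsilon+a)-\mathrm E\psi(\epsilon)$. By (2.4),
$$\delta(a-a')=\|m(a)-m(a')\|^2.$$
Thus $\delta^{1/2}$ is subadditive, and $0\le\delta\le h$ by Jensen's inequality. By (C),
$$|\psi(x+a)-\psi(x)-a^\top\nabla\psi(x)|\le C|a|^2.$$
Hence $\nabla\psi(\epsilon)$ is integrable, and $\delta(a)=a^\top\mathrm E\nabla\psi(\epsilon)+O(|a|^2)$. Since $\delta\ge0$, the mean is zero.

If $\delta(w)=0$, then $\psi$ has period $w$ by (2.4). In a model with $\mu_2-\mu_1=w$, the statistic $R^+$ then has the same law in classes 1 and 2. Sufficiency would give $\epsilon$ and $\epsilon+w$ the same law, which is impossible. So $h(w)\ge\delta(w)>0$, and $\delta(w/k)\ge\delta(w)/k^2$ for all integers $k\ge1$.

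Suppose that $w^\top\nabla\psi$ is constant on $S$. The constant is its mean, zero. A Lipschitz function has zero derivative almost everywhere on its zero set. Thus, for almost every $x\in S$, the difference $\psi(x+tw)-\psi(x)$ is $o(t^2)$, and is bounded in absolute value by $C|w|^2t^2$. Dominated convergence gives $\delta(tw)=o(t^2)$, a contradiction. ∎

### S3. Proof of Theorem 1

Assume (b). The vectors $e_j$ span the same space as the $m_k-\bar m$. Hence $\|\phi(x)-m_k\|^2-|R(x)-\bar R_k|^2$ does not depend on $k$, and (2.4) gives the posterior formula. The posterior odds determine (2.5), so $R$ is minimal. Thus (b) implies (c), which implies (a).

Now assume (a). Then $R^+$ is also sufficient, and Lemma 2 applies.

Call $(x_0,\ldots,x_p)$ a *frame* if any $p$ of the points are affinely independent, and the $p+1$ gradients $\nabla\psi(x_k)$ are affinely independent. By Lemma 2, there are $p+1$ Lebesgue density points of $S$ with affinely independent gradients. Every neighborhood of a density point contains a set of density points of positive measure. A small perturbation therefore gives a frame $(a_0,\ldots,a_p)$ of density points.

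Let $E$ be the union of the affine hulls of the $(p-1)$-element subsets of this frame. Each hull has codimension two. We use the following exchange property: any vector can replace some vertex of a nondegenerate simplex and leave it nondegenerate, since at least one of its barycentric coordinates is nonzero.

*Step 1: $g$ is positive almost everywhere.* Suppose that $S^c$ has positive measure. The fraction of a ball occupied by $S$ is continuous in its center. Move the center from a density point of $S$ to one of $S^c$. This gives radii $\eta_n\to0$ and bounded centers $x_n\notin E$ for which the fraction lies in $(1/3,2/3)$.

Pass to a subsequence with $x_n\to x$. After relabeling, the gradients at $x,a_1,\ldots,a_p$ are affinely independent. Define
$$\Phi_{n,k}(z)=\eta_n^{-1}\{\psi(a_k+\eta_nz)-\psi(x_n+\eta_nz)-\psi(a_k)+\psi(x_n)\},\qquad 1\le k\le p.$$
The maps $\Phi_n$ converge in $C^1$ on bounded sets to an invertible linear map $\Phi$. Fix a cube $Q$ whose interior contains the image of the closed unit ball under $\Phi$. For large $n$, $\Phi_n$ has an inverse on $Q$. The ranges of these inverses are uniformly bounded and contain the unit ball, and their Jacobians are bounded away from zero and infinity. Consequently,
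$$\chi_n(s)=1_S\{x_n+\eta_n\Phi_n^{-1}(s)\}$$
has variance bounded away from zero under the uniform law on $Q$.

Fix $j\in\{1,\ldots,p\}$. Since $2\le K\le p$, we can choose $J\subset\{1,\ldots,p\}\setminus\{j\}$ of size $K-1$, and $l\in J$. Apply (2.5) and (S.2) to the means $-x_n$ and $-a_k$, $k\in J$. They show that $\chi_n$ agrees with a $\{0,1\}$-valued function of $(s_k)_{k\in J}$ wherever $a_l+\eta_n\Phi_n^{-1}(s)\in S$. The remaining set has measure $o(1)$, because $a_l$ is a density point.

Thus $\mathrm E\,\mathrm{Var}(\chi_n\mid s_k,k\ne j)\to0$ for every $j$. By the Efron–Stein inequality, $\mathrm{Var}(\chi_n)$ is at most the sum of these $p$ quantities. This is a contradiction.

*Step 2: a local functional equation.* Put $\ell=\log g$. For any frame $(x_0,\ldots,x_p)$, the functions
$$s_k(z)=\psi(x_k+z)-\psi(x_0+z),\qquad 1\le k\le p,$$
are $C^1$ coordinates near $z=0$. Write $\ell_k(z)=\ell(x_k+z)$.

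By (S.2), $\ell_k-\ell_0$ is a function of any $K-1$ of these coordinates that include $s_k$. Since $K-1<p$, Lemma 1(ii) gives $\ell_k-\ell_0=\gamma_k(s_k)$. Repeating the argument with $x_l$ as the base point shows that $\ell_k-\ell_l$ is a function of $s_k-s_l$. On a small box, it follows that
$$\gamma_k(s_k+a)-\gamma_k(s_k)=\gamma_l(s_l+a)-\gamma_l(s_l),\qquad k\neq l,$$
for every small $a$. Both sides must be constant. By Lemma 1(i), the $\gamma_k$ are affine with a common slope, say $-c$.

Put $u_c=\ell+c\psi$. Write $x\sim_cx'$ if $u_c(x+z)-u_c(x'+z)$ is constant for $z$ near zero. This is an equivalence relation, and we have shown that the points of any frame are equivalent for some $c$. Two points with different gradients can be equivalent for at most one value of $c$.

*Step 3: the global equation.* Let $c$ be the constant of the frame $(a_0,\ldots,a_p)$. Any $x\notin E$ can replace one of the $a_k$ to give another frame. The two frames share $p\ge2$ points, and so have the same constant. Hence all points outside $E$ are equivalent.

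For every $a$, the function $u_c(\cdot+a)-u_c$ is therefore locally constant on the complement of $E\cup(E-a)$. This complement is open, connected, and of full measure, so the function is constant. Lemma 1(i) gives
$$g(x)=\exp\{b_0+b^\top x-c\psi(x)\}.$$
By Lemma 2, $\nabla g=(b-c\nabla\psi)g$ is integrable. Its integral is therefore zero, so $b=c\,\mathrm E\nabla\psi(\epsilon)=0$. Finally, $c>0$ because $\psi\ge0$ and $g$ is integrable. ∎

### S4. Proof of Theorem 2

*Necessity.* We have $\psi\le2h+2\mathrm Eh(\epsilon)$. So (3.1) implies that $e^{-2ch}$ is integrable.

*Existence.* Let $\int e^{-th}<\infty$ and $c>2t$. For $m\in\mathcal H$, put
$$Z(m)=\int e^{-c\|\phi(x)-m\|^2}dx,\qquad g_m(x)=e^{-c\|\phi(x)-m\|^2}/Z(m).$$
The inequality
$$\|\phi(x)-m\|^2\ge h(x)/2-\|m\|^2 \tag{S.3}$$
shows that $Z(m)$ and $\int hg_m$ are finite. For a density $g$ with $\int hg<\infty$, let $M(g)=\int\phi g$. Expanding the square gives the Kullback–Leibler identity
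$$\mathrm{KL}(g\,\|\,g_m)=\mathcal F_c(g)+c\|M(g)-m\|^2+\log Z(m). \tag{S.4}$$
Let $\mathcal F_*=\inf\mathcal F_c$. Taking first $g=g_m$, and then $m=M(g)$, yields
$$\mathcal F_*\le\mathcal F_c(g_m)\le-\log Z(m),\qquad -\log Z\{M(g)\}\le\mathcal F_c(g). \tag{S.5}$$
Equality holds in the last inequality exactly when $g=g_{M(g)}$, which is (3.1). It follows that every minimizer solves (3.1).

For any $g$, the function $h*g$ is somewhere no larger than its average under $g$. Translation leaves $\mathcal F_c$ unchanged, so we may take this point to be zero. Nonnegativity of the divergence from the density proportional to $e^{-th}$ then gives
$$\mathcal F_c(g)\ge\int g\log g+\frac c2\int hg\ge\Big(\frac c2-t\Big)\int hg-\log\int e^{-th}.$$
Thus $\mathcal F_*$ is finite. Along a minimizing sequence $g^{(n)}$ translated in this way, $\|M(g^{(n)})\|^2\le\int hg^{(n)}$ is bounded.

Pass to a subsequence along which $M(g^{(n)})$ converges weakly to some $m$. Weak lower semicontinuity of the norm and the reverse Fatou lemma, with domination from (S.3), give
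$$Z(m)\ge\limsup Z\{M(g^{(n)})\}\ge e^{-\mathcal F_*}.$$
By (S.5), $g_m$ is a minimizer.

*Regularity.* Let $g$ be the continuous version of a solution of (3.1). Split the integral in (S.1) at a large radius. This gives $h=h_1+h_2$, where $h_1$ has a bounded Hessian and $\sup|h_2|\le1/(4c)$.

Write $\Delta_au(x)=u(x+a)+u(x-a)-2u(x)$, and put $\omega=\sup|\Delta_a\psi|$. By (S.1), $\omega\le2h(a)<\infty$. Since $e^s\ge1+s$, we have $\Delta_ag\ge-c\omega g$. Also $\int\Delta_ag=0$, so $\int|\Delta_ag|\le2c\omega$. The identity
$$\Delta_a\psi=(\Delta_ah_1)*g+h_2*\Delta_ag$$
now gives $\omega\le C|a|^2+\omega/2$. Hence $\omega\le2C|a|^2$. The distributional Hessian of the continuous function $\psi$ is therefore bounded, which is (C). ∎

### S5. Proof of Corollary 1

In (i), $\psi(x)$ equals $(x-\mathrm E\epsilon)^\top A(x-\mathrm E\epsilon)$ plus a constant, and the claim follows.

In (ii), $\psi(x)=\sum_j\psi_j(x_j)$ with $\psi_j'=2G_j-1$, where $G_j$ is the $j$th marginal distribution function. Thus (3.1) says that $g$ is a product of densities satisfying $g_j'=-c(2G_j-1)g_j$. This is equivalent to $g_j=cG_j(1-G_j)$, which defines the logistic laws with scale $1/c$.

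Part (iii) follows from Theorem 2.

For (iv), an affine change of variables reduces to $g\propto(1+|x|^2)^{-(\nu+p)/2}$. Its characteristic function is $\hat g(\xi)\propto|\xi|^{\nu/2}\mathcal K_{\nu/2}(|\xi|)>0$, where $\mathcal K$ is the modified Bessel function of the second kind. By (S.1) and symmetry,
$$\psi(x)-\psi(0)=x^\top Ax+\int(1-\cos\xi^\top x)\,\hat g(\xi)\,\Lambda(d\xi).$$
On the other hand,
$$\log(1+|x|^2)=\int_0^\infty(1-e^{-s|x|^2})\,s^{-1}e^{-s}\,ds$$
has no quadratic part, and has Lévy density
$$\int_0^\infty(4\pi s)^{-p/2}e^{-s-|\xi|^2/(4s)}s^{-1}\,ds\ \propto\ |\xi|^{-p/2}\mathcal K_{p/2}(|\xi|).$$
By uniqueness in (S.1), equation (3.1) holds exactly when $A=0$ and $\Lambda$ has density a positive multiple of
$$|\xi|^{-(p+\nu)/2}\,\mathcal K_{p/2}(|\xi|)/\mathcal K_{\nu/2}(|\xi|).$$
This function has order $|\xi|^{-p}$ at zero and $|\xi|^{-(p+\nu)/2}$ at infinity. It is a Lévy density if and only if $\nu>p$. In that case $\nu>2$, so $1-\hat g(\xi)=O(|\xi|^2)$, and $\mathrm Eh(\epsilon)=\int(1-\hat g)\,d\Lambda$ is finite. ∎

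### S6. Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto the span of $e_1,\ldots,e_q$, let $\Pi^\perp$ be its complement, and put $\tilde m_y=\bar m+\Pi(m_y-\bar m)$. Let $P$ be the law of $(Y,X)$. Let $Q$ have the same marginal for $Y$, and conditional densities $g_{\tilde m_y}$. Since
$$\|\phi(x)-\tilde m_y\|^2=\|\Pi\{\phi(x)-m_y\}\|^2+\|\Pi^\perp\{\phi(x)-\bar m\}\|^2,$$
the factorization theorem shows that $R_q$ is sufficient under $Q$. The chain rule then gives
$$\mathrm{KL}(P\|Q)\ge\mathrm E\,\mathrm{KL}(P_{X\mid Y,R_q}\|Q_{X\mid R_q})\ge I(Y;X\mid R_q).$$
Each translate $g(\cdot-\mu_y)$ has free energy $\mathcal F_*$ and mean embedding $m_y$. By (S.5), $\mathcal F_*+\log Z(\tilde m_y)\le0$. Hence (S.4) yields
$$\mathrm{KL}(P\|Q)\le c\,\mathrm E\|m_Y-\tilde m_Y\|^2=c\Big(\tau-\sum_{j\le q}\mathrm E\langle m_Y-\bar m,e_j\rangle^2\Big).$$
The components of $f_Y$ are orthonormal. Bessel's inequality therefore gives $\mathrm E\langle m_Y-\bar m,e_j\rangle^2\ge|B^*e_j|^2=\rho_j$. ∎

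### S7. Proof of Theorem 4

Under (b), $R$ is equivalent to $\mathrm{Cov}(f_Y,v_Y)\Gamma^\top Ax$, which is sufficient by the factorization theorem.

Assume (a). The two-class case and Theorem 1 give (3.1). Fix $a\ne0$. Let $v_Y$ be uniform on $\{-1,0,1\}$, with $\mu_Y=v_Ya$. Put
$$U(x)=\psi(x-a)-\psi(x),\qquad W(x)=\Delta_a\psi(x).$$
For any real $\lambda$, the basis function with values proportional to $(-\lambda,\,2\lambda-1,\,1-\lambda)$ is centered and correlated with $v_Y$. Its reduction is equivalent to $U-\lambda W$. By (3.1), $W$ is a linear combination of log-likelihood ratios. Sufficiency therefore makes $W$ a Borel function of $U-\lambda W$, for every $\lambda$.

Taking $\lambda=0$ shows that $(U,W)$ almost everywhere takes values in a null subset of the plane. So $\nabla U$ and $\nabla W$ are linearly dependent everywhere.

Suppose that $\nabla W\ne0$ at some point. Near that point, $U=\gamma(W)$ with $\gamma$ continuously differentiable. Choose $\lambda$ so that $\zeta(s)=\gamma(s)-\lambda s$ has equal values at the ends of a compact interval in its domain. Since $W$ is a function of $\zeta(W)$, the function $\zeta$ is injective outside a null subset $N$ of this interval. In particular it is not constant, so it takes every value in some interval at least twice. But $\zeta(N)$ is null, a contradiction.

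Thus $\Delta_a\psi$ is constant for every $a$. The continuous map $\nabla\psi$ then preserves midpoints, and is affine. Hence $\psi$ is quadratic and $g$ is normal.

There is a quadratic polynomial $h_0$ with $h_0*g=\psi$. The tempered function $h-h_0$ has zero convolution with $g$, whose Fourier transform is smooth and never zero. So $h=h_0$. Since $h$ is even and $h(0)=0$, we have $h=x^\top Ax$. Theorem 2 shows that $A$ is positive definite, and Corollary 1(i) completes the proof. ∎

### S8. Proof of Theorem 5

Under (5.1), every class density is a function of $R^+$, which proves the first assertion.

For the converse, Lemma 2 gives $h(a)>0$ for $a\ne0$. By convexity, $h$ tends to infinity, and so does $\psi\ge h/2-\mathrm Eh(\epsilon)$. Also $\Delta_ah\ge0$ and $\Delta_ah(0)=2h(a)>0$. Since $g>0$, it follows that $\Delta_a\psi>0$. Thus $\psi$ is strictly convex, with a single critical point $x_*$. Its other level sets are compact, connected $C^1$ hypersurfaces.

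*Step 1: separation of variables.* Let $x_1,x_2$ have linearly independent gradients. By Lemma 2, they extend to affinely independent points $x_1,\ldots,x_p$ with linearly independent gradients. The functions $s_k=\psi(x_k+z)$ are coordinates near $z=0$. Write $\ell=\log g$ and $\ell_k(z)=\ell(x_k+z)$.

By (S.2), $\ell_k-\ell_l$ is a function of any $K$ coordinates that include $s_k$ and $s_l$. Since $K<p$, it is a function of $(s_k,s_l)$ alone. Note that $p\ge3$. Fixing a typical value of $s_3$ in the identity $\ell_1-\ell_2=(\ell_1-\ell_3)-(\ell_2-\ell_3)$, we obtain functions $\gamma_1,\gamma_2$ with
$$\ell_1-\gamma_1(s_1)=\ell_2-\gamma_2(s_2)=:u_{12}(z)$$
near zero.

For any three points with linearly independent gradients, the differences $u_{12}-u_{13}$, $u_{23}-u_{12}$, and $u_{13}-u_{23}$ are functions of $s_1$, $s_2$, and $s_3$, respectively. They sum to zero, so each is constant.

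Fix such a triple $a_1,a_2,a_3$, and let $u$ be its common function, up to constants. Any nonzero vector forms a linearly independent triple with some two of these three gradients. Hence, for every $x\ne x_*$, there is a function $\gamma_x$ such that
$$\ell(x+z)=u(z)+\gamma_x\{\psi(x+z)\}\quad\text{for }z\text{ near zero}. \tag{S.6}$$

*Step 2: $u$ is affine.* Take a ball $N$ about zero on which (S.6) holds for $a_1$ and $a_2$, and on which $\nabla\psi(a_1+\cdot)$ and $\nabla\psi(a_2+\cdot)$ remain independent. For $w\in N$, compare (S.6) at $a_k$ and at $a_k+w$. Near $z=0$, the difference $u(w+z)-u(z)$ is a function of $\psi(a_k+w+z)$, for both $k=1$ and $k=2$. By Lemma 1(ii), it is constant.

So $u(\cdot+a)-u$ is locally constant, and hence constant, on $N\cap(N-a)$. By Lemma 1(i), $u$ is affine on $N$. Denote its slope by $b$.

*Step 3: the global equation.* By (S.6), $\ell(x)-b^\top x$ is a function of $\psi(x)$ near each point other than $x_*$. At neighboring points of a level set $\{\psi=s\}$, these local functions agree near $s$. By connectedness and compactness, one function serves on a whole shell $\{|\psi-s|<\eta\}$. The functions for overlapping shells agree. Therefore
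$$g(x)=e^{b^\top x}G\{\psi(x)\}$$
for some positive Borel function $G$.

Let $\mathbf n$ be the outward unit normal to the level sets. Lemma 2, the coarea formula, and the divergence theorem give
$$0=\mathrm E\{b^\top\nabla\psi(\epsilon)\}=\int G(s)\int_{\psi=s}e^{b^\top x}\,b^\top\mathbf n\,dS\,ds=|b|^2\int G(s)\int_{\psi<s}e^{b^\top x}\,dx\,ds.$$
The last integral is positive, so $b=0$. ∎
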